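# Near-Optimal Communication for Private and Non-Private $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits two machines must exchange to find a $(1+\gamma)$-approximate $k$-means solution for points in $d$-dimensional Euclidean space, when the number of rounds is unlimited. We give tight answers, up to logarithmic factors, in two regimes. (1) If $d\gtrsim\gamma^{-2}\log k$ and $k$ is at least quasi-polynomial in $1/\gamma$, the answer is $\tilde\Theta(kd+k/\gamma^3)$. (2) In logarithmic dimension, it is $\tilde\Theta(k/\gamma^2)$ for every $k\ge2$. The same bounds describe the memory needed by constant-pass streaming algorithms, and the communication needed by differentially private protocols with polynomial additive error. Three passes suffice to attain them.

As a consequence, the multiplicative loss in scalable private clustering cannot be removed by further rounds of sampling: with ratio exactly $1$, a protocol that sends $S\le n^{1/3}$ bits has additive error $\tilde\Omega(n/\sqrt S)$ on $n$ points.

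## 1 Introduction

A dataset that does not fit on one machine is usually clustered by collecting a small summary and solving the problem on the summary. A uniform sample of $T$ out of $n$ points in the unit ball gives additive error about $n/\sqrt T$. This is far larger than the error that differential privacy (DP) requires.

Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong [1] avoid this error in the massively parallel computation (MPC) model. They compute a crude solution, sample from rings around its centers as in Chen [2], and charge the sampling error to the crude solution's cost. The additive error drops to a polynomial in $k$, $d$ and $\log n$. In exchange, the ratio grows by a factor $1+\gamma$, and the summary grows as $\gamma$ shrinks.

This raises two questions. Could one repeat the charging step, using each solution to guide the next sample, and so make $\gamma$ tiny at little cost? If not, what is the best tradeoff between $\gamma$ and the amount of data moved? Coreset lower bounds answer neither question. A coreset preserves the cost of every solution, whereas an algorithm needs only one good solution and may search for it adaptively.

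We show that interaction does not help beyond a constant number of rounds. The optimal exponent of $1/\gamma$ is $2$ in logarithmic dimension and $3$ in high dimension, with or without privacy.

### 1.1 Other Related Work

Coresets for $k$-means need $\Omega(k/\gamma^2)$ points, and $\tilde O(k/\gamma^4)$ points suffice [3]. The upper bound is tight for large $k$ [4]. Combined with dimensionality reduction, it gives multi-pass algorithms with $\tilde O(kd+k/\gamma^6)$ bits. Distributed coreset constructions are studied in [5], and the additive error in [1] was improved in [6].

Bit lower bounds are known for summaries that preserve all costs [7], for estimating the optimal cost in dynamic streams [8], and for exact clustering in one pass [9]. For finding centers, [10] gives an $\Omega(k)$ bound per machine. We know of no earlier lower bound for interactive protocols that find centers and that grows with $1/\gamma$.

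### 1.2 Our Results

Datasets have at most $n$ points in $\{-\Delta,\dots,\Delta\}^d$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n,\Delta,d,1/\gamma$. Throughout, $\gamma$ is below a small absolute constant and logarithms are base $2$.

**Theorem 1.1.** *There is a three-pass streaming algorithm, and hence a constant-round protocol, that finds a $(1+\gamma)$-approximate $k$-means solution using*
$$\tilde O\big(kd+k\gamma^{-2}\min\{d,1/\gamma\}\big)$$
*bits. There is also an $\varepsilon$-DP protocol with the same communication and ratio, and additive error $\mathrm{poly}(k,d,1/\gamma,\log n\Delta)/\varepsilon$.*

**Theorem 1.2.** *Let $k\ge2$ and $d\ge2\log(1/\gamma)$. Every protocol that finds a $(1+\gamma)$-approximate $k$-means solution sends $k/(\gamma^2\,\mathrm{polylog}(1/\gamma))$ bits, whatever its number of rounds.*

**Theorem 1.3.** *Let $k\ge2^{7\log^2(1/\gamma)}$ and $d\ge C\gamma^{-2}\log k$, for a large constant $C$. Every protocol that finds a $(1+\gamma)$-approximate $k$-means solution sends $\tilde\Omega(kd+k/\gamma^3)$ bits, whatever its number of rounds.*

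The hard instances have $n,\Delta\le\mathrm{poly}(k/\gamma)$. After dividing by $2p$, both lower bounds apply to the memory of $p$-pass streaming algorithms. They also hold when the additive error of Theorem 1.1 is allowed (Section 6).

**Corollary 1.4.** *Let $d\ge\log n$ and $1\le S\le n^{1/3}$. A protocol for $2$-means with ratio $1$ that sends $S$ bits has additive error $\tilde\Omega(n/\sqrt S)$.*

So in logarithmic dimension, uniform sampling is nearly optimal unless a multiplicative loss is accepted.

These results have some limits. They concern $k$-means only. Our algorithm uses exponential local computation, as expected for an APX-hard problem [11]. Intermediate dimensions, and small $k$ in high dimension, remain open. Finally, we bound communication rather than MPC rounds. The bounds cover MPC algorithms built from broadcasts, sums and samples of bounded size, such as the charging step of [1], but not algorithms that reshuffle the whole dataset.

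### 1.3 Technical Overview and Roadmap

**The algorithm (Section 3).** The exponent $3$ arises as $1+2$. A sample of $k/\gamma$ points defines a list of $2^{\tilde O(k/\gamma)}$ solutions, one of which is good. We then estimate the cost of any one solution from $\tilde O(1/\gamma^2)$ *bits*, although a single point may take that many bits to describe. To do so, we store many points coarsely and few points accurately. Repeating the estimate $\tilde O(k/\gamma)$ times handles the whole list.

**The quadratic lower bound (Section 4).** We build a $2$-means instance with about $1/\gamma^2$ tied optima. Each player perturbs weights to favor a subset of them, so a good solution reveals an element of both subsets. The encoding is inspired by the subspace sketch lower bound of Li, Wang and Woodruff [12].

**The cubic lower bound (Section 5).** Here each point has about $1/\gamma^2$ clusters that it could join. A small displacement of the point raises or lowers its cost in each of them by about $\gamma$, independently. Each candidate cluster then poses an independent set problem on about $1/\gamma$ labels. A short PCP makes this problem encode $\tilde\Omega(1/\gamma)$ bits of set disjointness.

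The obstacle is that centroids move. If many points are nearly tied between two distant centers, sending all of them to one side gains more than the encoded signal. We avoid this by starting from a configuration whose candidate clusters are regular simplices of equal side length, so that all ways of splitting points among them tie. The degree-two short code [13] provides such a configuration with many independent directions at each point.

Section 6 treats privacy and additive error. Appendix A proves two auxiliary lemmas.

## 2 Preliminaries

### 2.1 $k$-Means Clustering

Write $\mathrm{cost}(\mathcal X;\mathcal C)=\sum_{x\in\mathcal X}d(x,\mathcal C)^2$, and let $\mathrm{OPT}$ be its minimum over sets of at most $k$ centers. Let $\Lambda=\Delta\sqrt d$. A solution has *ratio* $1+\gamma$ and *additive error* $V$ if it costs at most $(1+\gamma)\mathrm{OPT}+V\Lambda^2$.

A cluster $S$ served by its centroid costs
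$$\sum_{p\in S}\|p\|^2-\frac1{|S|}\Big\|\sum_{p\in S}p\Big\|^2=\frac1{2|S|}\sum_{p,p'\in S}\|p-p'\|^2.\tag{1}$$
A set of centers induces a partition of no greater cost, with ties broken by index. By (1), a map that preserves squared distances within $1\pm\gamma$ does the same for the cost of every partition.

**Theorem 2.1** (Johnson–Lindenstrauss; see [14]). *A matrix with $O(\gamma^{-2}\log n)$ rows of $O(\log n)$-wise independent signs, suitably scaled, preserves all squared distances among $n$ fixed points within $1\pm\gamma$ with probability $0.99$.*

**Theorem 2.2** ([15]). *A one-pass algorithm storing $\tilde O(k)$ points finds an $O(1)$-approximate $k$-means solution with probability $0.99$.*

### 2.2 Communication and Privacy

Alice and Bob each hold part of the dataset and share random coins. On every input, Bob must output a valid solution with probability at least $2/3$. A protocol is $\varepsilon$-DP if replacing one input point changes the probability of any set of transcripts and outputs by a factor of at most $e^\varepsilon$.

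A *common one* of two binary strings is a position where both equal $1$.

**Lemma 2.3.** *Let Alice and Bob hold strings of length $P$, divided into blocks of length $w$. Fix $1\le t\le P/2$ and a constant $c>0$. Suppose that for every pair of strings with exactly $t$ common ones, when a protocol is run on a uniformly random common permutation of the pair, Bob names at most $k$ blocks that contain at least $ct$ common ones in expectation. Then the protocol sends*
$$\Omega(P)-O\big(kw+k\log(2+P/(kw))\big)$$
*bits.*

**Lemma 2.4.** *There are constants $c_0\in(0,1/4]$ and $D$ with the following property. For every $w$ there is a graph $H$ of maximum degree at most $D$ on $m$ vertices, where $m$ is a power of two and $w\le m\le w\,\mathrm{polylog}(w)$. There are also an integer $s\in[c_0m,m]$, a partition $V_A\cup V_B$ of the vertices, and sets $U_A(x)\subseteq V_A$, $U_B(y)\subseteq V_B$ for $x,y\in\{0,1\}^w$, such that:*

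1. *$|U_A(x)|\le s/2$.*
2. *The subgraph induced by $U_A(x)\cup U_B(y)$ has independence number $s$ if $x$ and $y$ have a common one, and at most $(1-c_0)s$ otherwise.*

## 3 A Three-Pass Algorithm

In this section we prove the non-private part of Theorem 1.1. It suffices to obtain ratio $1+O(\gamma)$.

Let $\mathcal F$ be an $O(1)$-approximate solution. We may round it to integer points, since this at most doubles distances to the data. For $x\in\mathcal X$, let $f_x$ be its nearest center in $\mathcal F$ and put $v_x=x-f_x$. Let $\Phi=\sum_x\|v_x\|^2=O(\mathrm{OPT})$, and let $n_f$ count the points with $f_x=f$. If $\Phi=0$ then $\mathcal F$ is optimal, so assume $\Phi>0$. A *sample* is a point $x$ drawn with probability $\|v_x\|^2/\Phi$.

The first lemma adapts the sampling ideas behind weak coresets [16].

**Lemma 3.1.** *From $\mathcal F$, $\Phi$ and $T=\lceil k/\gamma\rceil$ independent samples, one can define a list of $2^{\tilde O(k/\gamma)}$ solutions that contains a $(1+O(\gamma))$-approximation with probability $0.99$.*

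*Proof.* Let $W$ be the multiset of samples. A candidate is specified by a partition $W_1,\dots,W_k$ of $W$, integers $n_1,\dots,n_k\in[n]$, and, for each $j$, a multiset of $\lceil1/\gamma\rceil$ points of $\mathcal F$ with mean $\bar f_j$. Its centers are
$$c_j=\bar f_j+\frac{\Phi}{Tn_j}\sum_{x\in W_j}\frac{v_x}{\|v_x\|^2}.$$
This description has $\tilde O(k/\gamma)$ bits.

Let $\mathcal X_j$ be the optimal clusters, with centroids $\mu_j$. Take $n_j=|\mathcal X_j|$ and $W_j=W\cap\mathcal X_j$, and form $\bar f_j$ from the points $f_x$ for independent uniform $x\in\mathcal X_j$. For one sample $x$, the vector $\mathbf 1[x\in\mathcal X_j]\,\Phi v_x/\|v_x\|^2$ has mean $\sum_{x\in\mathcal X_j}v_x$ and second moment at most $n_j\Phi$. Hence $\mathbb Ec_j=\mu_j$ and
$$\sum_jn_j\mathbb E\|c_j-\mu_j\|^2\le\gamma\sum_j\sum_{x\in\mathcal X_j}\|f_x-\mu_j\|^2+\frac{k\Phi}T=O(\gamma)\,\mathrm{OPT}.$$
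The candidate costs at most $\mathrm{OPT}+\sum_jn_j\|c_j-\mu_j\|^2$, so Markov's inequality finishes the proof. $\square$

The second lemma combines multilevel Monte Carlo [17] with $\ell_2$-sampling of coordinates [18].

**Lemma 3.2.** *Given $\mathcal F$, $\Phi$ and the counts $n_f$, there is a random sketch of $\tilde O(1/\gamma^2)$ further bits from which, for any fixed set $\mathcal C$ of at most $k$ centers, one can estimate $\mathrm{cost}(\mathcal X;\mathcal C)$ within $1\pm O(\gamma)$ with probability $3/4$.*

*Proof.* Let $I=\lceil2\log(1/\gamma)\rceil$. For $1\le i\le I$, a *level-$i$ summary* of $x$ stores the index of $f_x$, the number $\|v_x\|^2$, and $O(\log(k/\gamma))$ groups of $2^i$ coordinates of $v_x$ with their values. Each coordinate $a$ is drawn independently with probability $v_{x,a}^2/\|v_x\|^2$.

For any vector $z$, the variable $\|v_x\|^2z_a/v_{x,a}$ has mean $\langle v_x,z\rangle$ and second moment at most $\|v_x\|^2\|z\|^2$. Take the median of the group means and clip it to $\pm\|v_x\|\|z\|$. Except with probability $\gamma^2/k$, this estimates $\langle v_x,z\rangle$ within $O(2^{-i/2})\|v_x\|\|z\|$.

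Put $D_x=d(f_x,\mathcal C)$ and $R_x=D_x+2\|v_x\|$. The center nearest to $x$ is within $R_x$ of $f_x$. Therefore $d(x,\mathcal C)^2=\|v_x\|^2+D_x^2+\phi(x)$, where
$$\phi(x)=\min_{c\in\mathcal C:\ \|f_x-c\|\le R_x}\big(\|f_x-c\|^2-D_x^2+2\langle v_x,f_x-c\rangle\big).$$
We know $\sum_x(\|v_x\|^2+D_x^2)$ exactly from $\Phi$ and the counts. Also $\phi(x)=0$ if $v_x=0$.

Let $\phi_i(x)$ be the same minimum with the inner products estimated from a level-$i$ summary. Estimating them all by zero gives $\phi_0(x)=0$. A union bound over the centers shows
$$\mathbb E(\phi_i(x)-\phi(x))^2=O(2^{-i})\|v_x\|^2R_x^2\qquad(0\le i\le I).\tag{2}$$
Write $K=\mathrm{cost}(\mathcal X;\mathcal C)$. Then $\Phi=O(K)$, and $\sum_xR_x^2=O(K)$ because $R_x\le d(x,\mathcal C)+3\|v_x\|$.

For each $1\le i\le I$, the sketch takes $T_i=I2^{I-i}$ independent samples and stores their summaries at levels $i$ and $i-1$. This uses $\sum_i\tilde O(T_i2^i)=\tilde O(1/\gamma^2)$ bits. Let $Y_i$ be the average of
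$$\frac{\Phi}{\|v_x\|^2}\big(\phi_i(x)-\phi_{i-1}(x)\big)$$
over those samples. Then $\sum_iY_i$ has mean $\sum_x\mathbb E\phi_I(x)$. By (2) and Cauchy–Schwarz, this differs from $\sum_x\phi(x)$ by $O(\gamma)\sum_x\|v_x\|R_x=O(\gamma K)$. Again by (2),
$$\sum_i\mathrm{Var}(Y_i)\le\sum_i\frac{O(2^{-i})}{T_i}\,\Phi\sum_xR_x^2=O(\gamma^2K^2).$$
Chebyshev's inequality completes the proof. $\square$

---

**Algorithm 1.** If $d>1/\gamma$, apply the matrix of Theorem 2.1 to each point as it is read.

1. *First pass.* Compute $\mathcal F$ using Theorem 2.2.
2. *Second pass.* Compute $\Phi$ and the counts. If $d>1/\gamma$, collect $W$ and let $\mathcal L$ be the list of Lemma 3.1. Otherwise let $\mathcal L$ contain all $k$-tuples of possible centroids of at most $n$ grid points. Independently, collect $O(\log|\mathcal L|)$ copies of the sketch of Lemma 3.2.
3. Choose the candidate in $\mathcal L$ with the smallest median estimate.
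4. *Third pass.* Partition the points by this candidate, and output the centroids of the parts in the original space.

---

**Space:** Weighted reservoir sampling collects all samples in one pass. Storing $W$ takes $\tilde O(k/\gamma^3)$ bits. In both cases $\log|\mathcal L|=\tilde O(k\min\{d,1/\gamma\})$, so the sketches meet the claimed bound. Candidates are enumerated one at a time. Inverse-polynomial numerical precision suffices, since a nonzero optimum is at least $1/2$. The last pass adds $\tilde O(kd)$ bits.

**Accuracy:** The sketches are independent of $\mathcal L$. By a Chernoff bound and a union bound, all median estimates are accurate with probability $0.99$. So with probability $0.9$ overall, the chosen candidate is a $(1+O(\gamma))$-approximation. By (1), its partition remains one in the original space.

## 4 A Quadratic Lower Bound (for Low Dimensions)

In this section we prove Theorem 1.2. Let $\ell$ be the largest even integer with $\gamma\le2^{-\ell/2}\ell^{-9}/30$, and put
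$$\lambda=\ell^{-6},\qquad\zeta=\lambda2^{-\ell/2}/\ell^2.$$
We work in dimension $\ell+1\le2\log(1/\gamma)$. We use rational weights, which become multiplicities after scaling.

**Encoding:** For $z,u\in\{\pm1\}^\ell$ at Hamming distance $q$, define
$$M(z,u)=(-1)^{\lfloor q/2\rfloor}=\mathrm{Re}\big((1-\mathrm i)\,\mathrm i^q\big).$$
The characters of the cube are eigenvectors of this symmetric matrix. A character of degree $j$ has eigenvalue $\mathrm{Re}\big((1-\mathrm i)(1+\mathrm i)^{\ell-j}(1-\mathrm i)^j\big)=\pm2^{\ell/2}$. Thus $M^2=2^\ell I$.

For odd $\tau$ and even $e$, the quantity $\frac12(|\tau-2+e|-2|\tau+e|+|\tau+2+e|)$ is the indicator of $|\tau+e|=1$. With $e=\langle z,u\rangle$ and $\tau=4j+1-\ell$, it indicates $q\in\{2j,2j+1\}$. Summing with signs $(-1)^j$ gives coefficients $c_\tau\in\{0,\pm\frac12,\pm1\}$ with
$$M(z,u)=\sum_\tau c_\tau\,|\tau+\langle z,u\rangle|.$$
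Here and below, $\tau$ ranges over odd integers with $|\tau|\le\ell+3$. Write $\bar u=(1,u)$ and
$$\varphi_u(z)=\sum_\tau c_\tau\,\mathrm{sign}(\tau+\langle z,u\rangle)\,(\tau,z),\qquad\text{so that}\quad\langle\varphi_u(z),\bar u\rangle=M(z,u).$$

For a string $x$ indexed by $\{\pm1\}^\ell$, with a fraction $\rho_x$ of ones, let $g_x=2^{-\ell/2}M(x-\rho_x\mathbf 1)$. Call $x$ *flat* if $|\langle g_x,\varphi\rangle|\le\ell\|\varphi\|_2$ whenever $\varphi$ is a point mass or a coordinate function of some $\varphi_u$.

A uniformly random string with a prescribed number of ones is flat with probability $0.99$. Indeed, $2^{-\ell/2}M$ is orthogonal, so for independent bits of mean $\rho_x$, Hoeffding's inequality bounds each failure probability by $2e^{-2\ell^2}$. Conditioning on the number of ones costs a factor of at most $2^\ell+1$, and there are $(\ell+2)2^\ell$ tests.

**One group:** Suppose Alice holds $x$ and Bob holds $y$. A player whose string is not flat uses $g=0$.

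- For each $(\tau,z)$, Alice puts weight $\lambda2^{-\ell}(1+c_\tau g_x(z)/\ell)\ge0$ on each of $\pm(\tau,z)$. Bob does the same with $g_y$.
- For each $(\tau,z)$, Bob puts weight $2\lambda2^{-\ell}$ on each of the $\ell$ nontrivial cyclic shifts of each of $\pm(\tau,z)$.
- Bob puts weight $1$ on each *anchor* $\pm e_0,\dots,\pm e_\ell$.

The points other than anchors have total weight $O(\lambda\ell^2)$ and norm $O(\ell)$. Every point $p$ has odd inner product with $\bar u$. Let $\pi_u$ partition the points by the sign of $\langle p,\bar u\rangle$, and let $\mathrm{opt}=\min_u\mathrm{cost}(\pi_u)$.

**Lemma 4.1.** *If $x$ and $y$ are flat and have a common one, then $\mathrm{cost}(\pi_u)\ge\mathrm{opt}+\zeta$ for every $u$ that is not a common one.*

*Proof.* Let $\omega=2(\ell+1)+o(1)$ be the total weight, and let $\Sigma_u$ be the weighted sum of the positive side. By (1) and central symmetry, $\mathrm{cost}(\pi_u)$ equals a constant minus $4\|\Sigma_u\|^2/\omega$.

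If $g_x=g_y=0$, the group is invariant under sign changes and cyclic shifts, so $\Sigma_u=c\bar u$ for some $c\ge1$ independent of $u$. In general,
$$\Sigma_u=c\bar u+\delta_u,\qquad\delta_u=\frac\lambda\ell\,\mathbb E_z\big[(g_x+g_y)(z)\,\varphi_u(z)\big].$$
Flatness gives $\|\delta_u\|^2=O(\lambda^2\ell^52^{-\ell})$. Since $M^2=2^\ell I$,
$$\langle\delta_u,\bar u\rangle=\frac\lambda\ell2^{-\ell/2}(x_u+y_u-\rho_x-\rho_y).$$
Expanding $\|\Sigma_u\|^2$ proves the claim. $\square$

**Lemma 4.2.** *Let $\pi$ partition a group into $j$ clusters. If $j=2$ and $\pi$ splits the anchors as some $\pi_u$ does, then $\mathrm{cost}(\pi)\ge\mathrm{cost}(\pi_u)$. Otherwise, $\mathrm{cost}(\pi)+\frac32(j-2)\ge\mathrm{opt}+\zeta$.*

*Proof.* In the first case, the centroids $c_\pm$ lie within $O(\lambda\ell^2)$ of $\pm\bar u/(\ell+1)$. Every point $p$ therefore satisfies
$$\|p-c_-\|^2-\|p-c_+\|^2=4\langle p,\bar u\rangle/(\ell+1)\pm O(\lambda\ell^3).$$
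So these centroids induce $\pi_u$, which costs no more than $\pi$.

For the second case, the centers $\pm\bar u/(\ell+1)$ show that $\mathrm{opt}\le2\ell+O(\lambda\ell^4)=2\ell+O(\ell^{-2})$. Now apply (1) to the anchors alone. They cost $2\ell+2$ if $j=1$, and at least $2\ell+2-j$ in general. If $j=2$ and the split is not that of any $\pi_u$, some cluster contains two opposite anchors, and the cost is at least $2\ell+1/(\ell+1)$. Each case gives the inequality. $\square$

**The reduction:** We apply Lemma 2.3 with $t=\lfloor k/2\rfloor$, $P=t2^\ell$ and $w=1$. Split the strings into $t$ segments and build one group from each. If $k$ is odd, add one isolated point. Separate these pieces by distances $\mathrm{poly}(k/\gamma)$, large enough that no cluster of a $2$-approximation meets two of them. For each group whose anchors are split as in some $\pi_u$, Bob names position $u$ of that segment.

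Call a group *good* if both segments are flat and have a common one. In expectation, at least $(1-1/e-0.02)t\ge0.6t$ groups are good.

The numbers of clusters in the groups sum to at most $2t$. So by Lemmas 4.1 and 4.2, the solution costs at least $\sum\mathrm{opt}$, plus $\zeta$ for each good group in which Bob does not name a common one. We have $\mathrm{OPT}\le\sum\mathrm{opt}\le3\ell t$. A $(1+\gamma)$-approximation therefore misses at most $3\gamma\ell t/\zeta\le t/10$ good groups.

Thus Bob names at least $t/3$ common ones in expectation. Lemma 2.3 gives a lower bound of $\Omega(k2^\ell)=k/(\gamma^2\,\mathrm{polylog}(1/\gamma))$ bits, which proves Theorem 1.2.

## 5 A Cubic Lower Bound (for High Dimensions)

In this section we prove Theorem 1.3. If Alice holds $k$ distinct points of $\{0,1\}^d$ and Bob holds none, Bob must learn them. This takes $\Omega(\log\binom{2^d}k)=\Omega(kd)$ bits. When $\log k>1/\gamma$ this already proves the theorem, so assume $\log k\le1/\gamma$.

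### 5.1 The Instance

**Parameters:** Fix a small constant $\theta>0$. Constants in $O(\cdot)$ below do not depend on $\theta$, and $\gamma$ is small in terms of $\theta$. Apply Lemma 2.4 with $w=1/(\gamma\,\mathrm{polylog}(1/\gamma))$ chosen so that $m\le\theta^2/\gamma$. Set
$$L=m^2,\qquad Q=2^a=mL,\qquad\eta=\frac1{256},\qquad\alpha=\frac\eta{Dm}.$$
Let $r=2^b$ be the largest power of two not exceeding $\theta^2m^2/\log k$. Then $r\ge\gamma^{-1/2}$, and the assumption on $k$ gives $2^{ab}\le\theta k$. Put $J=\lceil kQ/(\theta2^{ab})\rceil$ and $N=J2^{ab}$. Then $kQ/\theta\le N\le2kQ/\theta$ and $\log N=O(\log k)$.

**Lines and stacks:** The $N$ points are indexed by pairs $p=(Z,j)$ with $Z\in\mathbb F_2^{a\times b}$ and $j\in[J]$. For nonzero $h\in\mathbb F_2^b$, the *line* through $p$ in direction $h$ is
$$\{(Z+zh^\top,j):z\in\mathbb F_2^a\}.$$
Each line has $Q$ points, each point lies on $r-1$ lines, and two lines share at most one point. The *stack* through $p$ is $\{(Z,j'):j'\in[J]\}$. Two distinct points are *adjacent* if they share a line or a stack, and *far* otherwise.

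**Labels:** View the columns $Z_i$ as elements of the field $\mathbb F_Q$, and choose $\beta_1,\dots,\beta_b\in\mathbb F_Q$ linearly independent over $\mathbb F_2$. The *label* $v(p)$ consists of the first $\log m$ bits of $\sum_i\beta_iZ_i$, read as a vertex of $H$. Along a line this sum takes each value once. So each label occurs exactly $L$ times on each line. Alice owns the points with labels in $V_A$, and Bob owns the rest.

**Encoding:** We apply Lemma 2.3 with $t=3k$ and one block of length $w$ per line. Thus
$$P=wN(r-1)/Q=\Theta(krw/\theta).$$
If a line has blocks $x$ and $y$, call the labels in $U_A(x)\cup U_B(y)$ *available* on it. Give each line an independent public random sign. Let $\sigma_p(h)$ be the sign of the line through $p$ in direction $h$ if $v(p)$ is available on it, and $0$ otherwise. Set $\sigma_p(0)=0$. For $u\in\mathbb F_2^b$, define
$$f_p(u)=2\alpha\sum_h\sigma_p(h)(-1)^{\langle h,u\rangle}.$$
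Then $\mathbb E_uf_p=0$ and $\mathbb E_uf_p^2\le4\alpha^2r=O(\theta^2)$.

Let $A_H$ be the adjacency matrix of $H$. The matrix $E=\eta(I-A_H/D)$ is positive semidefinite. For each $j$, take vectors $g_{v,j}$ with Gram matrix $E$, using orthogonal spaces for different $j$. The point $p=(Z,j)$ is placed at
$$\psi_p=\frac1{\sqrt{2r}}\sum_u\Big(e_{u,Zu}+(1+f_p(u))\,e'_{u,Zu,j}\Big)+g_{v(p),j}.$$
The vectors $e$ and $e'$ are orthonormal and orthogonal to all $g_{v,j}$. The owner of $p$ can compute $\psi_p$ without communication.

Put $\kappa(p,p')=\langle\psi_p,\psi_{p'}\rangle-\frac12$.

**Lemma 5.1.** *With probability $0.99$ over the signs, the following hold.*

1. *$\frac12\le\kappa(p,p)\le2$.*
2. *$\kappa(p,p')=0$ for distinct points of a stack.*
3. *$\kappa(p,p')\le-\frac18$ for far points.*
4. *For distinct points of a line with direction $h$,*
$$\kappa(p,p')=\frac\alpha2\big(\sigma_p(h)+\sigma_{p'}(h)\big)+E_{v(p),v(p')}\pm O(\theta/m).$$

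*In particular, $\kappa\le2\eta$ on adjacent pairs.*

*Proof.* We have $\|\psi_p\|^2=1+\frac12\mathbb Ef_p^2+\eta$, which gives item 1. Let $p'=(Z',j')$ and $\rho=\mathrm{rank}(Z-Z')$, so that $\Pr_u[Zu=Z'u]=2^{-\rho}$. If $j\ne j'$, the inner product is $2^{-\rho-1}$. If $j=j'$, it is
$$2^{-\rho}+\tfrac12\,\mathbb E_u\big[\mathbf 1[Zu=Z'u]\,(f_p+f_{p'}+f_pf_{p'})\big]+E_{v(p),v(p')}.$$
The middle term is $O(\theta)$, so items 2 and 3 follow.

On a line with direction $h$, the indicator equals $(1+(-1)^{\langle h,u\rangle})/2$. The middle term then equals
$$\frac\alpha2\big(\sigma_p(h)+\sigma_{p'}(h)\big)+\alpha^2\sum_{h'}\sigma_p(h')\big(\sigma_{p'}(h')+\sigma_{p'}(h'+h)\big).$$
For $h'\ne h$, the line through $p$ in direction $h'$ misses $p'$. The signs of these lines are therefore independent of each other and of $\sigma_{p'}$. By Hoeffding's inequality and a union bound, the last term is $O(\alpha^2\sqrt{r\log N})=O(\theta/m)$ for all pairs. $\square$

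We assume these conclusions from now on.

### 5.2 The Structure of Good Clusters

Define
$$\mathrm{gain}(S)=\frac1{|S|}\sum_{p,p'\in S}\kappa(p,p'),\qquad\mathrm{gain}(\emptyset)=0.$$
By (1), the cost of a partition is a constant minus the total gain of its clusters. Put
$$G=(\eta+\alpha s)L,\qquad\Gamma=c_0\alpha sL.$$
Both are $\Theta(L)$, with constants independent of $\theta$.

Suppose $S$ lies in a line with direction $h$ and has $n_v\le L$ points of each label $v$. Lemma 5.1 gives
$$\mathrm{gain}(S)=\alpha\sum_{p\in S}\sigma_p(h)+\frac\eta{|S|}\Big(\sum_vn_v^2-\frac2D\sum_{vv'\in H}n_vn_{v'}\Big)\pm O(\theta L),\tag{3}$$
where the last sum is over the edges of $H$.

**Lemma 5.2.** *A subset of a line has gain at most $G+O(\theta L)$. If the line's block has no common one, the gain is at most $G-\Gamma+O(\theta L)$.*

*Proof.* Put $z_v=n_v/L\in[0,1]$. Since $\sum_vn_v^2\le L|S|$ and $|S|\le mL$, equation (3) bounds the gain by
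$$\eta L+\alpha L\Big(\sum_{v\text{ available}}z_v-\sum_{vv'\in H}z_vz_{v'}\Big)+O(\theta L).$$
The bracket is multilinear, so it is maximized at the indicator of a set of available labels. Deleting one endpoint of each edge in that set shows that the bracket is at most the independence number of the available subgraph. Now apply Lemma 2.4. $\square$

**Lemma 5.3.** *If $\mathrm{gain}(S)>3$, there is a line or stack whose intersection $S'$ with $S$ satisfies*
$$\mathrm{gain}(S)\le\max\{0,\mathrm{gain}(S')\}-|S\setminus S'|/64+O(\theta L).$$

*Proof.* Let $B$ count the ordered far pairs in $S$. Then $\mathrm{gain}(S)\le2+2\eta|S|-B/(8|S|)$. The hypothesis forces $|S|\ge4$ and $B<|S|^2/4$. So a uniformly random ordered pair from $S$ is adjacent with probability at least $1/2$. The expected number of points of $S$ far from at least one member of the pair is at most $2B/|S|$. Hence some adjacent pair has at most $4B/|S|$ such points.

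If this pair lies in a stack, so do all its common neighbors. Otherwise it lies in a line and has difference $zh^\top$. Two distinct rank-one matrices $zh^\top$ and $z'h'^\top$ have a sum of rank one only if $z'=z$ or $h'=h$. So all but at most $r$ common neighbors lie in the line.

Take this line or stack, and put $q=|S\setminus S'|\le4B/|S|+r$. No far pair lies inside $S'$, so
$$|S|\,\mathrm{gain}(S)\le|S'|\,\mathrm{gain}(S')+2q+4\eta q|S|-B/8.$$
Divide by $|S|$, and use $B/|S|\ge(q-r)/4$, $\eta=1/256$ and $r=O(\theta L)$. $\square$

Subsets of stacks have gain in $[0,2]$. So Lemmas 5.2 and 5.3 bound the gain of *every* cluster by $G+O(\theta L)$. We next show that this is nearly attained.

**Lemma 5.4.** *With probability $0.9$, some partition into at most $k$ clusters has total gain at least $k(G-O(\theta L))$.*

*Proof.* The $3k$ common ones occupy uniformly random positions. There are $N(r-1)/Q$ lines, and each meets at most $Qr$ others. In expectation, $O(\theta k)$ pairs of common ones share a line, and $O(k^2Q^2/N)=O(\theta kQ)$ pairs lie on distinct lines that meet. By Markov's inequality, both bounds hold with probability $0.98$, with larger constants. Then at least $2.5k$ lines contain a common one, and with probability $0.99$ at least $k$ of them have positive sign.

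Choose $k-2^{ab}$ of these positive lines. On each, take the $sL$ points whose labels lie in an available independent set of size $s$. Assign each shared point to just one cluster, which loses $O(\theta kQ)$ memberships in total. A resulting cluster $S$ has $\sum_vn_v^2\ge|S|^2/s$. By (3),
$$\mathrm{gain}(S)\ge G\,\frac{|S|}{sL}-O(\theta L).$$
Cluster the remaining points by stack. This uses at most $2^{ab}\le\theta k$ clusters, each of nonnegative gain. Summing, and using $Q=O(sL)$, proves the lemma. $\square$

### 5.3 The Reduction

The points have norm $O(1)$ and squared distances at least $1/2$. Using public coins, the players apply Theorem 2.1 to reduce the dimension to $O(\gamma^{-2}\log k)$. They then scale by $\mathrm{poly}(1/\gamma)$, round to integers, and run the protocol. With probability at least $1/2$, all the preceding events hold and the output induces a $(1+O(\gamma))$-approximate partition of the points $\psi_p$.

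Bob knows the cluster of each of his own points. For each cluster, he names a line containing the largest number of his points from that cluster.

Every partition costs at most $2N$, and $\gamma N=O(\theta kL)$. By Lemma 5.4, the induced partition has total gain at least $k(G-O(\theta L))$. Call a cluster *rich* if its gain is at least $G-\Gamma/2$. No gain exceeds $G+O(\theta L)$, so for small $\theta$ at least $k/2$ clusters are rich.

Let $S$ be rich, and take $S'$ from Lemma 5.3. Then $\mathrm{gain}(S')\ge G-\Gamma/2-O(\theta L)$. This has three consequences.

- The set $S'$ lies in a line, and by Lemma 5.2 that line's block has a common one.
- By Lemmas 5.2 and 5.3, $|S\setminus S'|=O(L)$. So every other line contains $O(L)$ points of $S$.
- By (3), $S'$ has at least $(1-c_0)sL\ge3sL/4$ points with available labels. At most $sL/2$ of them are Alice's, so at least $sL/4$ are Bob's.

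Since $s$ is large, Bob names this line. Any one line is named for at most $Q/(sL/4)\le4/c_0$ rich clusters. Bob therefore names $\Omega(k)$ distinct blocks that contain common ones.

Lemma 2.3 now gives a lower bound of
$$\Omega(krw)-O(kw+k\log(r/\theta))=\frac{k}{\gamma^3\log k\cdot\mathrm{polylog}(1/\gamma)}$$
bits. This proves Theorem 1.3.

## 6 Privacy and Additive Error

**A private protocol:** By [2], every multiset of grid points has a $\gamma$-coreset that is a multiset of the same size with $\mathrm{poly}(k,d,1/\gamma,\log n)$ distinct grid points. Here a $\gamma$-coreset preserves the cost of every solution within $1\pm\gamma$.

Each player scores every multiset $\mathcal Y$ of this form by the number of replacements needed to turn their data into a dataset for which $\mathcal Y$ is a $\gamma$-coreset. The score has sensitivity $1$ and minimum $0$. The exponential mechanism [19], run with private coins, is $\varepsilon$-DP. With probability $0.99$ it returns a multiset of score $\mathrm{poly}(k,d,1/\gamma,\log n\Delta)/\varepsilon$.

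The players run Algorithm 1 on these two multisets. Privacy follows by post-processing. Each replacement changes the cost of centers in $[-\Delta,\Delta]^d$ by at most $4\Lambda^2$. This completes the proof of Theorem 1.1.

**Lower bounds with additive error:** Repeating every point $R$ times multiplies all costs by $R$ and leaves $\Lambda$ unchanged. If $V=\mathrm{poly}(k,d,1/\gamma,\log n\Delta)/\varepsilon$, some $R=\mathrm{poly}(k,d,1/\gamma,1/\varepsilon)$ gives $V\Lambda^2/R\le\gamma/2$.

When $\mathrm{OPT}>0$ we have $\mathrm{OPT}\ge1/2$, so the output is a $(1+2\gamma)$-approximation to the original instance. In the instance with $\mathrm{OPT}=0$, rounding the centers recovers Alice's points. Both lower bounds therefore persist.

**Proof of Corollary 1.4:** Use the instance of Section 4 with $k=2$, taking the least even $\ell$ with $2^\ell\ge CS$ for a large constant $C$. There is one group, and $\Lambda=\mathrm{poly}(\ell)$. Its weights sum to $O(\ell)$ and have a common denominator $4^\ell\,\mathrm{poly}(\ell)$. Since $S\le n^{1/3}$, we can make them integral by scaling by a factor $R=\Omega(n/\ell)$ while using at most $n$ points.

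If $V\Lambda^2<\zeta R$, Lemmas 4.1 and 4.2 force a successful protocol to reveal the common one whenever the group is good. Lemma 2.3 then gives $S=\Omega(2^\ell)$, which contradicts the choice of $C$. Hence $V\ge\zeta R/\Lambda^2=\tilde\Omega(n/\sqrt S)$. $\square$

## A Proofs of the Auxiliary Lemmas

### A.1 Finding Many Common Ones

*Proof of Lemma 2.3.* Distinguishing pairs of length-$P'$ strings with no common one from pairs with exactly one requires $\Omega(P')$ bits, even with public coins [20]. We use a standard padding argument.

Take such a pair with $P'=P-t+1$. Append $t-1$ ones to both strings, apply a public uniform permutation, and run the protocol with fresh coins. Bob then sends the set of at most $k$ named blocks and his bits on them. This adds $O(kw+k\log(2+P/(kw)))$ bits. Alice accepts if she sees a common one that is not part of the padding.

She never accepts a disjoint pair. In the other case, permuting the $t$ common ones among themselves changes neither string. So, conditioned on the permuted strings, the original common one is uniform among the $t$ common ones. Alice therefore accepts with probability at least $c$. Repeating $O(1/c)$ times solves the original problem. $\square$

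### A.2 From Disjointness to Independent Sets

We use Dinur's assignment testers of quasi-linear size.

**Theorem A.1** ([21]). *There are a finite alphabet $\Sigma$ and a constant $c>0$ such that every Boolean circuit of size $w$ can be converted into $w\,\mathrm{polylog}(w)$ two-variable constraints, on the Boolean inputs and on auxiliary variables in $\Sigma$, with the following properties. Every accepted input extends to an assignment that satisfies all constraints. If an input has relative Hamming distance at least $\delta$ from all accepted inputs, every extension violates at least a $c\delta$ fraction of the constraints.*

*Proof of Lemma 2.4.* Let $\mathrm{Enc}$ be a systematic binary code with constant rate, constant relative distance and linear-size encoding circuits [22]. A circuit of size $O(w)$ accepts exactly the pairs $(\mathrm{Enc}(x'),\mathrm{Enc}(y'))$ in which $x'$ and $y'$ have a common one. Apply Theorem A.1 to it.

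Given $x$ and $y$, add unary constraints requiring each input variable to equal the corresponding bit of $(\mathrm{Enc}(x),\mathrm{Enc}(y))$. Repeat constraints so that the unary and the binary constraints each form a constant fraction of the total, with all unary constraints repeated equally. Let $s$ be the total number of constraints.

If $x$ and $y$ have a common one, the system is satisfiable. Otherwise, their encodings are at constant relative distance from every accepted input. Any assignment is then far from the encodings or far from all accepted inputs. Either way it violates $\Omega(s)$ constraints.

We build the conflict graph of [23], sparsified by expanders as in [24]. There is a vertex for each constraint and each assignment to its variables. Join all vertices of the same constraint. For each variable, put a bounded-degree vertex expander on the constraints containing it. Join vertices of neighboring constraints when they disagree on that variable. The graph has bounded degree and does not depend on $x$ or $y$.

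A vertex is available if its assignment satisfies its constraint. Let $V_A$ contain the vertices of the unary constraints for $\mathrm{Enc}(x)$, and let $V_B$ contain the rest. Let $U_A(x)$ and $U_B(y)$ be their available vertices. Then $|U_A(x)|\le s/2$. Pad $V_B$ with isolated unavailable vertices until the total $m$ is a power of two. Then $s=\Theta(m)$.

An independent set has at most one vertex per constraint, and a satisfying assignment gives one of size $s$. Conversely, suppose an available independent set misses $\mu$ constraints. For each variable, group the represented constraints by the value they give it. No expander edge joins different groups. By expansion, every group other than a largest one has size at most a constant times the number of missed constraints containing that variable.

Giving each variable the value of its largest group therefore violates $O(\mu)$ constraints. When $x$ and $y$ have no common one, this forces $\mu=\Omega(s)$. Taking $c_0$ small enough completes the proof. $\square$
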